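\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dq}{\,\mathrm{d}x\,\mathrm{d}t}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}

\begin{document}

\title[Quadratic growth in fractional bilinear control]{A short proof of quadratic growth in the bilinear optimal control of a fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Laplacian, bilinear control, second order sufficient conditions, quadratic growth}

\begin{abstract}
We revisit the box-constrained bilinear control problem for the fractional heat equation on a bounded domain, with bounded initial and target states and a positive Tikhonov parameter. We give a short proof of the second order sufficient condition of Mophou, Kenne and Warma: if an admissible control satisfies the first order condition, and the second derivative of the cost is positive in every nonzero bounded critical direction, then the cost grows quadratically over the admissible controls in an $L^2$-neighborhood. The proof rests on one convergence property of the linear equation and one exact formula for the increment of the cost. It uses no abstract second order theorem. The same two tools give the existence of optimal controls and the first and second order necessary conditions.
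\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^N$, $N\ge1$, a nonempty open set $\omega\subset\Omega$, real numbers $0<s<1$, $T>0$, $\alpha>0$, $m<M$, and functions $\rho^0,\rho^d\in L^\infty(\Omega)$. These are our only standing assumptions. With $\omega_T:=\omega\times(0,T)$, the problem is to minimize
\begin{equation}\label{cost}
J(v):=\frac12\|\rho_v(T)-\rho^d\|_{L^2(\Omega)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2
\end{equation}
over $\U:=\{v\in L^\infty(\omega_T):\ m\le v\le M\}$, where $\rho=\rho_v$ is the weak solution of
\begin{equation}\label{state}
\left\{
\begin{aligned}
\rho_t+(-\Delta)^s\rho&=v\rho\chi_\omega&&\text{in } Q:=\Omega\times(0,T),\\
\rho&=0&&\text{in } (\R^N\setminus\Omega)\times(0,T),\\
\rho(0)&=\rho^0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}

Casas and Tr\"oltzsch \cite{CT} developed an abstract second order theory for costs that are differentiable in $L^\infty$ but can grow quadratically only in $L^2$. Aronna and Tr\"oltzsch \cite{AT} derived second order conditions for the bilinear control of Fokker--Planck equations. Problem \eqref{cost}--\eqref{state} was studied by Mophou, Kenne and Warma \cite{MKW}. Their analysis culminates in \cite[Theorem 5.18]{MKW}, which deduces quadratic growth in an $L^2$-ball from the first order condition and the positivity of $J''$ on the critical cone. Related results were then obtained by Kenne et al.\ \cite{KDZ} for a degenerate equation, by Bersetche et al.\ \cite{BFOQ} for a fractional elliptic equation, by Gasimov and Mahmudov \cite{GM} for an equation with memory, and by El Mezegueldy and Dardour \cite{ED} for sparse scalar controls.

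The proof in \cite{MKW} consists in verifying the hypotheses of \cite[Theorem 2.3]{CT}. This takes energy estimates, parabolic maximum principles, the Aubin--Lions theorem, the implicit function theorem, equations for two derivatives of $v\mapsto\rho_v$, Lipschitz estimates for the state and the adjoint state, and extensions of $J'$ and $J''$ to $L^2$. We replace this chain, and the abstract theorem at its end, by the following.
\begin{itemize}
\item Proposition \ref{stability} shows that solutions of the linear equation converge uniformly when the potentials and the sources converge weakly-$*$ in $L^\infty$.
\item Lemma \ref{increment} expresses $J(v)-J(u)$ exactly, so there is no Taylor remainder to estimate.
\item Theorem \ref{main}, which is \cite[Theorem 5.18]{MKW} with the same hypotheses and conclusion, follows from these two facts. So do the existence of minimizers and the necessary conditions (Theorems \ref{exist}, \ref{first} and \ref{necessary}).
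\end{itemize}

The idea is the following. If quadratic growth fails at $u$, we select the controls $v_k$ that violate it most in small $L^2$-balls. Their minimality bounds $v_k-u$ pointwise by the change in the state and the adjoint state. We can therefore normalize $v_k-u$ in $L^\infty$ rather than in $L^2$, and every direction in the proof is bounded. This also settles a point in \cite{MKW}: positivity is assumed there only for bounded critical directions, whereas \cite[Theorem 2.3]{CT} requires it for square integrable ones (see Remark \ref{cones}).

The ingredients have well-known antecedents. Arguing by contradiction with a weak limit of normalized directions is the standard scheme, as in \cite{CT}. Replacing competitors by minimizers of auxiliary problems is a device of Brezis and Nirenberg \cite{BN}, and is also the selection principle of Cicalese and Leonardi \cite{CL}. Exact increment formulas are classical in optimal control; see \cite{PS,SA}. Proposition \ref{stability} is an $L^\infty$ counterpart of the weak continuity theorem of Ball, Marsden and Slemrod \cite[Theorem 3.6]{BMS} for scalar controls. Our contribution is the short proof obtained by combining them.

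Section \ref{sec2} lists the textbook facts that we use, all of which concern the equation without control. Section \ref{sec3} treats the linear equation with a potential, Section \ref{sec4} the existence of minimizers, and Section \ref{sec5} the optimality conditions.

\section{Preliminaries}\label{sec2}

Functions on $\Omega$ or $\omega_T$ are extended by zero, so we omit $\chi_\omega$. We write $\|\cdot\|_p$ for the $L^p$-norm of a function on its domain, $(\cdot,\cdot)$ for the $L^2$ inner product, and $\wsto$ for weak-$*$ convergence in $L^\infty$. Uniform convergence means convergence in $\|\cdot\|_\infty$. On a set of finite measure, $f_k\wsto f$ holds exactly when $(f_k)$ is bounded in $L^\infty$ and converges weakly to $f$ in $L^2$.

For $\varphi,\psi\in H^s(\R^N)$ let
\[
\F(\varphi,\psi):=\frac{C_{N,s}}2\int_{\R^N}\int_{\R^N}\frac{(\varphi(x)-\varphi(y))(\psi(x)-\psi(y))}{|x-y|^{N+2s}}\,\mathrm{d}x\,\mathrm{d}y,
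\qquad C_{N,s}:=\frac{s4^s\Gamma(s+N/2)}{\pi^{N/2}\Gamma(1-s)},
\]
and put
\[
\V:=\{\varphi\in H^s(\R^N):\varphi=0\text{ a.e.\ outside }\Omega\},\qquad
W:=\{z\in L^2(0,T;\V):z_t\in L^2(0,T;\V^\star)\}.
\]
The closed forms $(\F,\V)$ and $(\F,H^s(\R^N))$ define nonnegative self-adjoint operators $A$ in $L^2(\Omega)$ and $A_0$ in $L^2(\R^N)$. Thus $A$ is $(-\Delta)^s$ with the exterior condition in \eqref{state}. Set $P_t:=e^{-tA}$. We use three classical facts.

\begin{enumerate}
\item[(F1)] The embedding $\V\hookrightarrow L^2(\Omega)$ is compact (apply \cite[Theorem 7.1]{DPV} in a ball containing $\Omega$). Hence $A$ has compact resolvent, and $P_t$ is compact on $L^2(\Omega)$ for $t>0$.

\item[(F2)] For $t>0$ we have $e^{-tA_0}f=\kappa_t*f$, where $\kappa_t$ is the bounded probability density with characteristic function $e^{-t|\xi|^{2s}}$ (see \cite{Kw}). In particular, for $\tau>0$ the operator $(I+\tau A_0)^{-1}=\int_0^\infty e^{-t}e^{-t\tau A_0}\,\mathrm{d}t$ preserves nonnegativity.

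\item[(F3)] We have $W\hookrightarrow C([0,T];L^2(\Omega))$, and $\frac{\mathrm{d}}{\mathrm{d}t}(y,z)=\langle y_t,z\rangle+\langle z_t,y\rangle$ for $y,z\in W$. For $f\in L^2(Q)$ and $z^0\in L^2(\Omega)$, the problem $z_t+Az=f$, $z(0)=z^0$ has exactly one weak solution, that is, one solution $z\in W$ with the equation understood in $L^2(0,T;\V^\star)$ (see \cite[Chapter III]{Lions}). Testing with the eigenfunctions of $A$ gives Duhamel's formula
\[
z(t)=P_tz^0+Kf(t),\qquad Kf(t):=\int_0^tP_{t-\tau}f(\tau)\,\mathrm{d}\tau.
\]
\end{enumerate}

\section{Maximum principle and the linear equation}\label{sec3}

\subsection{Maximum principle}
The first lemma is a standard instance of domination of semigroups (compare \cite[Chapter 2]{Ou}). We include its proof.

\begin{lemma}\label{semigroup}
For $t>0$, the operator $P_t$ is a contraction on $L^\infty(\Omega)$ and is compact from $L^2(\Omega)$ to $L^\infty(\Omega)$.
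\end{lemma}

\begin{proof}
Let $f\in L^2(\Omega)$ and $0\le F\in L^2(\R^N)$ satisfy $f\le F$. For $\tau>0$ put $z:=(I+\tau A)^{-1}f$ and $Z:=(I+\tau A_0)^{-1}F$. Since $Z\ge0$, the function $\varphi:=(z-Z)^+$ belongs to $\V$. Testing both resolvent equations with it gives
\[
\|\varphi\|_2^2+\tau\F(z-Z,\varphi)=(f-F,\varphi)\le0.
\]
The integrand of $\F(z-Z,\varphi)$ is nonnegative because $r\mapsto r^+$ is nondecreasing. Hence $z\le Z$.

Iterate this $n$ times with $\tau=t/n$, starting from the pairs $(\pm f,|f|)$, and let $n\to\infty$. The spectral theorem yields $|P_tf|\le\kappa_t*|f|$. Thus $\|P_tf\|_\infty\le\|f\|_\infty$ and $\|P_tf\|_\infty\le\|\kappa_t\|_2\|f\|_2$. Compactness follows from (F1) and $P_t=P_{t/2}P_{t/2}$.
\end{proof}

\subsection{Existence and convergence of solutions}
Let $X:=C([0,T];L^2(\Omega))\cap L^\infty(Q)$, with the norm $\|\cdot\|_\infty$. Closed balls of $L^\infty(\Omega)$ are closed in $L^2(\Omega)$. Hence $\|z(t)\|_\infty\le\|z\|_\infty$ for $z\in X$ and \emph{every} $t\in[0,T]$, and $X$ is a Banach space.

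\begin{lemma}\label{linear}
For $a,f\in L^\infty(Q)$ and $z^0\in L^\infty(\Omega)$, the problem
\[
z_t+Az=az+f,\qquad z(0)=z^0,
\]
has a unique weak solution $z=:S(a,f,z^0)$. It belongs to $X$, and
\begin{equation}\label{bound}
\|S(a,f,z^0)\|_\infty\le e^{T\|a\|_\infty}\big(\|z^0\|_\infty+\|Kf\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $K_az:=K(az)$. By (F3), the problem is equivalent to the equation $(I-K_a)z=P_\cdot z^0+Kf$ in $C([0,T];L^2(\Omega))$. By Lemma \ref{semigroup}, the right-hand side lies in $X$, and
\[
\|K_az(t)\|_p\le\|a\|_\infty\int_0^t\|z(\tau)\|_p\,\mathrm{d}\tau\qquad\text{for }p=2\text{ and }p=\infty.
\]
So $K_a^n$ has norm at most $(T\|a\|_\infty)^n/n!$ both on $C([0,T];L^2(\Omega))$ and on $X$. The Neumann series inverts $I-K_a$ in both spaces and gives \eqref{bound}.
\end{proof}

The following result handles every passage to the limit in an equation below.

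\begin{proposition}\label{stability}
If $a_k\wsto a$ and $f_k\wsto f$ in $L^\infty(Q)$, and $z_k^0\to z^0$ in $L^\infty(\Omega)$, then $S(a_k,f_k,z_k^0)\to S(a,f,z^0)$ uniformly.
\end{proposition}

\begin{proof}
With $z:=S(a,f,z^0)$ we have
\[
S(a_k,f_k,z_k^0)-z=S(a_k,h_k,z_k^0-z^0),\qquad h_k:=(a_k-a)z+f_k-f\wsto0.
\]
By \eqref{bound}, it suffices to show that $\|Kh_k\|_\infty\to0$. Fix an integer $n\ge1$ and let $\delta:=T/n$. For $t\in[\delta,T]$, choose an integer $0\le j<n$ with $\delta\le t-j\delta\le2\delta$ and write
\[
Kh_k(t)=P_{t-j\delta-\delta}\,P_\delta[Kh_k(j\delta)]+\int_{j\delta}^tP_{t-\tau}h_k(\tau)\,\mathrm{d}\tau.
\]
For $t<\delta$ we have $\|Kh_k(t)\|_\infty\le\delta\|h_k\|_\infty$. Hence
\[
\|Kh_k\|_\infty\le\max_{0\le j<n}\big\|P_\delta[Kh_k(j\delta)]\big\|_\infty+2\delta\sup_l\|h_l\|_\infty.
\]
For each $j$, the sequence $Kh_k(j\delta)$ tends weakly to $0$ in $L^2(\Omega)$, so the maximum tends to $0$ by Lemma \ref{semigroup}. Let $k\to\infty$ and then $n\to\infty$.
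\end{proof}

For $v\in L^\infty(\omega_T)$, the state is $\rho_v=S(v,0,\rho^0)$. The adjoint state $q_v$ is defined by
\begin{equation}\label{adjoint}
-\partial_tq_v+Aq_v=vq_v,\qquad q_v(T)=\rho_v(T)-\rho^d.
\end{equation}
Lemma \ref{linear} and Proposition \ref{stability} apply to backward problems after reversing time. So $\rho_v$ and $q_v$ are uniquely determined elements of $W\cap X$. Applying the proposition first to $\rho$ and then to $q$, we get
\begin{equation}\label{continuity}
v_k\wsto v\quad\Longrightarrow\quad\rho_{v_k}\to\rho_v\ \text{ and }\ q_{v_k}\to q_v\ \text{ uniformly}.
\end{equation}

\section{Existence of optimal solutions}\label{sec4}

We state the existence result in a form that also covers the auxiliary problems of Section \ref{sec5}.

\begin{theorem}\label{exist}
Let $\mathcal D\subset\U$ be nonempty, convex and closed in $L^2(\omega_T)$. Let $u\in\U$ and $0\le\varepsilon\le\alpha$. Then $v\mapsto J(v)-\frac\varepsilon2\|v-u\|_2^2$ attains its minimum on $\mathcal D$. In particular, $J$ attains its minimum on $\U$.
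\end{theorem}

\begin{proof}
A minimizing sequence has a subsequence that converges weakly-$*$ to an element of $\mathcal D$. The first term of \eqref{cost} passes to the limit by \eqref{continuity}. The remaining part, $\frac\alpha2\|v\|_2^2-\frac\varepsilon2\|v-u\|_2^2$, is convex and continuous on $L^2(\omega_T)$, hence weakly lower semicontinuous.
\end{proof}

\section{Optimality conditions}\label{sec5}

\subsection{The increment formula and first order necessary conditions}
We have $\rho_v=(I-K_v)^{-1}P_\cdot\rho^0$, and $v\mapsto K_v\in\mathcal L(X)$ is linear and bounded. So $J$ is of class $C^\infty$ on $L^\infty(\omega_T)$. This serves only to give a meaning to $J'(u)$ and to $J''(u)w^2:=J''(u)[w,w]$. For $u,v,w\in L^\infty(\omega_T)$ define $g_u:=\alpha u+\rho_uq_u$ on $\omega_T$, and
\[
B_u(v,w):=2\int_{\omega_T}q_uwy\dq+\|y(T)\|_2^2+\alpha\|w\|_2^2,\qquad\text{where }y:=S(v,w\rho_u,0).
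\]

\begin{lemma}[\bf Increment formula]\label{increment}
Let $u,w\in L^\infty(\omega_T)$.
\begin{enumerate}
\item[(a)] If $v=u+\lambda w$ with $\lambda\in\R$, then $\rho_v-\rho_u=\lambda S(v,w\rho_u,0)$ and
\begin{equation}\label{exact}
J(v)-J(u)=\lambda\int_{\omega_T}g_uw\dq+\frac{\lambda^2}2B_u(v,w).
\end{equation}
\item[(b)] If $v_k\wsto u$ and $w_k\wsto w$, then $B_u(v_k,w_k)-\alpha\|w_k\|_2^2\to B_u(u,w)-\alpha\|w\|_2^2$.
\item[(c)] $J'(u)w=\int_{\omega_T}g_uw\dq$ and $J''(u)w^2=B_u(u,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y:=S(v,w\rho_u,0)$. Since $v\rho_v-u\rho_u=v(\rho_v-\rho_u)+\lambda w\rho_u$, uniqueness gives $\rho_v-\rho_u=\lambda y$. Expanding the squares in \eqref{cost}, we find
\[
J(v)-J(u)=\lambda\big(y(T),q_u(T)\big)+\lambda\alpha(u,w)+\frac{\lambda^2}2\big(\|y(T)\|_2^2+\alpha\|w\|_2^2\big).
\]
By (F3), \eqref{adjoint} and the symmetry of $\F$,
\[
\big(y(T),q_u(T)\big)=\int_{\omega_T}\big[(vy+w\rho_u)q_u-uq_uy\big]\dq=\int_{\omega_T}\big[\rho_uq_uw+\lambda q_uwy\big]\dq.
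\]
These two identities give \eqref{exact}.

(b) By Proposition \ref{stability}, $S(v_k,w_k\rho_u,0)\to S(u,w\rho_u,0)$ uniformly. Together with $w_k\wsto w$, this shows that the first two terms of $B_u$ converge.

(c) By (b), $B_u(u+\lambda w,w)\to B_u(u,w)$ as $\lambda\to0$. So \eqref{exact} identifies the Taylor coefficients of $\lambda\mapsto J(u+\lambda w)$ at $0$.
\end{proof}

We call $u\in\U$ an \emph{$L^\infty$-local solution} if $J(u)\le J(v)$ for all $v\in\U$ with $\|v-u\|_\infty$ small enough.

\begin{theorem}[\bf First order necessary conditions]\label{first}
Every $L^\infty$-local solution $u$ satisfies
\begin{equation}\label{VI}
\int_{\omega_T}(\alpha u+\rho_uq_u)(v-u)\dq\ge0\qquad\text{for all }v\in\U.
\end{equation}
For any $u\in\U$, condition \eqref{VI} is equivalent to
\begin{equation}\label{pointwise}
u=m\ \text{ a.e.\ on }\{g_u>0\},\qquad u=M\ \text{ a.e.\ on }\{g_u<0\},
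\end{equation}
and it implies that $g_u\,(v-u)\ge0$ a.e.\ for every $v\in\U$.
\end{theorem}

\begin{proof}
Since $\U$ is convex, a local solution satisfies $J'(u)(v-u)\ge0$, which is \eqref{VI}. In \eqref{VI}, choose $v=m$ on $\{g_u>0\}$ and $v=M$ elsewhere. The integrand is then nonpositive, so it vanishes a.e., which is \eqref{pointwise}. Conversely, \eqref{pointwise} makes the integrand nonnegative for every $v\in\U$.
\end{proof}

\subsection{Second order necessary and sufficient conditions}
As in \cite{MKW}, the critical cone at $u\in\U$ is
\[
\mathcal C_0(u):=\big\{w\in L^\infty(\omega_T):\ g_uw=0,\quad w\ge0\text{ on }\{u=m\},\quad w\le0\text{ on }\{u=M\}\big\},
\]
where the three conditions are required almost everywhere. The necessary condition follows by the usual truncation of the direction (compare \cite[Chapter 4]{Tr}).

\begin{theorem}[\bf Second order necessary conditions]\label{necessary}
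If $u$ is an $L^\infty$-local solution and $w\in\mathcal C_0(u)$, then $J''(u)w^2\ge0$.
\end{theorem}

\begin{proof}
Let $w_k:=w$ where $m\le u+w/k\le M$, and $w_k:=0$ elsewhere. By the sign conditions on $w$, we have $w_k\to w$ a.e., hence also weakly-$*$ and in $L^2$. The controls $v_k:=u+w_k/k$ lie in $\U$ and tend to $u$ uniformly. Since $g_uw_k=0$, formula \eqref{exact} gives $B_u(v_k,w_k)\ge0$ for large $k$. Now apply Lemma \ref{increment}(b) and (c).
\end{proof}

We come to the main result.

\begin{theorem}[\bf Second order sufficient conditions]\label{main}
Suppose that $u\in\U$ satisfies \eqref{VI} and
\begin{equation}\label{SSC}
J''(u)w^2>0\qquad\text{for all }w\in\mathcal C_0(u)\setminus\{0\}.
\end{equation}
Then there exist $\beta,\gamma>0$ such that
\begin{equation}\label{growth}
J(v)\ge J(u)+\frac\beta2\|v-u\|_{L^2(\omega_T)}^2\qquad\text{for all }v\in\U\text{ with }\|v-u\|_{L^2(\omega_T)}<\gamma.
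\end{equation}
\end{theorem}

\begin{proof}
Suppose not, and put $\varepsilon_k:=\alpha/(2k)$ for $k\ge1$. By Theorem \ref{exist}, there is a minimizer $v_k$ of
\[
J_k(v):=J(v)-\frac{\varepsilon_k}2\|v-u\|_2^2\qquad\text{on}\qquad\U_k:=\{v\in\U:\|v-u\|_2\le\varepsilon_k\}.
\]
Since \eqref{growth} fails for $\beta=\gamma=\varepsilon_k$, we have $J_k(v_k)<J(u)$. In particular $v_k\ne u$, and we may write
\[
v_k=u+\lambda_kw_k,\qquad\lambda_k>0,\qquad\|w_k\|_\infty=1.
\]
Then $v_k\wsto u$ and, along a subsequence, $w_k\wsto w$ for some $w\in L^\infty(\omega_T)$. By Theorem \ref{first}, $g_uw_k\ge0$ a.e. Set
\[
d_k:=\rho_{v_k}q_{v_k}-\rho_uq_u.
\]
We reach a contradiction in three steps.

\smallskip
\noindent\textbf{Step 1.} We show that
\begin{equation}\label{key}
\|g_uw_k\|_\infty\le\|d_k\|_\infty\qquad\text{and}\qquad\frac\alpha2\lambda_k\le\|d_k\|_\infty.
\end{equation}
For a measurable set $E\subset\omega_T$ and $0\le\theta\le\lambda_k$, the control $v_k-\theta\chi_Ew_k$ lies pointwise between $u$ and $v_k$, so it belongs to $\U_k$. By minimality and Lemma \ref{increment}(c),
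\[
0\ge J_k'(v_k)(\chi_Ew_k)=\int_E\big(g_{v_k}-\varepsilon_k\lambda_kw_k\big)w_k\dq.
\]
Since $E$ is arbitrary and $g_{v_k}=g_u+\alpha\lambda_kw_k+d_k$, we obtain
\[
g_uw_k+(\alpha-\varepsilon_k)\lambda_kw_k^2\le-d_kw_k\le\|d_k\|_\infty\qquad\text{a.e.\ in }\omega_T.
\]
Both terms on the left are nonnegative, so each is at most $\|d_k\|_\infty$. As $\|w_k\|_\infty=1$ and $\varepsilon_k\le\alpha/2$, this proves \eqref{key}.

\smallskip
\noindent\textbf{Step 2.} We show that $w=0$. By \eqref{continuity}, $\|d_k\|_\infty\to0$, so the first inequality in \eqref{key} gives $g_uw=0$. Because $v_k\in\U$, we have $w_k\ge0$ on $\{u=m\}$ and $w_k\le0$ on $\{u=M\}$. These signs pass to the weak-$*$ limit, and hence $w\in\mathcal C_0(u)$. Next, \eqref{exact}, $g_uw_k\ge0$ and $J_k(v_k)<J(u)$ give
\[
B_u(v_k,w_k)\le\frac{2}{\lambda_k^2}\big(J(v_k)-J(u)\big)<\varepsilon_k\|w_k\|_2^2\longrightarrow0.
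\]
By Lemma \ref{increment}(b), (c) and the weak lower semicontinuity of $\|\cdot\|_2$, it follows that $J''(u)w^2\le0$. So $w=0$ by \eqref{SSC}.

\smallskip
\noindent\textbf{Step 3.} We show that $\|d_k\|_\infty/\lambda_k\to0$. The quotients $y_k:=(\rho_{v_k}-\rho_u)/\lambda_k$ and $r_k:=(q_{v_k}-q_u)/\lambda_k$ solve
\begin{align*}
\partial_ty_k+Ay_k&=v_ky_k+w_k\rho_u,&y_k(0)&=0,\\
-\partial_tr_k+Ar_k&=v_kr_k+w_kq_u,&r_k(T)&=y_k(T).
\end{align*}
Since $w_k\wsto0$, Proposition \ref{stability} shows first that $y_k\to0$ and then that $r_k\to0$, both uniformly. The sequence $(q_{v_k})$ is bounded in $L^\infty(Q)$ by \eqref{continuity}. Therefore
\[
d_k/\lambda_k=y_kq_{v_k}+\rho_ur_k\longrightarrow0\qquad\text{uniformly}.
\]
This contradicts the second inequality in \eqref{key}.
\end{proof}

\begin{remark}\label{cones}
Hypothesis \eqref{SSC} involves only bounded directions, so Theorem \ref{main} contains the version in which positivity is assumed on the larger critical cone in $L^2(\omega_T)$. That version is the one supplied by \cite[Theorem 2.3]{CT}. In \cite[Remark 5.15]{MKW} the passage from one cone to the other is made by density, but density alone does not preserve strict positivity.

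For example, take $e\in L^2(\omega_T)\setminus L^\infty(\omega_T)$ with $\|e\|_2=1$, and consider $j(v):=\|v\|_2^2-(v,e)^2$ on $\{-1\le v\le1\}$. Then $j'(0)=0$, and $j''(0)w^2=2j(w)>0$ for every bounded $w\ne0$. Yet $j(e_n)/\|e_n\|_2^2\to0$ whenever bounded functions $e_n$ tend to $e$ in $L^2$. By homogeneity, $j$ has no quadratic growth at $0$.

Some smoothing property of the equation is therefore needed to prove the theorem under \eqref{SSC}. Here it is Lemma \ref{semigroup}, and the proof above shows that the statement in \cite{MKW} is correct as written.
\end{remark}

\end{document}
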